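# Limits of the No-Local-Minima Linear Program for Ising Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moore, Richey and Martin gave linear inequalities that exclude spurious local minima from an Ising circuit, possibly at the price of extra spins. We ask how far these inequalities can be weakened. We consider all design rules given by open convex cones that respect permutations, sign changes and disjoint unions of spins. Every such rule strictly weaker than theirs has two properties: (1) its ground states cannot be found in polynomial time unless NP = RP, and (2) it can express every feasible circuit, with a number of auxiliary spins polynomial in the size of the circuit and the $L^1$ norm of a unit-gap Hamiltonian for it. Ground states under their own rule can be found in polynomial time. Hence, unless NP = RP, theirs is a maximal tractable rule.

## 1 Introduction

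An Ising machine computes by settling into a state of least energy. Many physical platforms now implement this idea [1], and many hard problems can be written as energies for them [2]. But a correct ground state is useful only if it can be found. A designer therefore wants conditions that are easy to impose and that keep the ground state within reach.

For Ising circuits [3], Moore, Richey and Martin [4] proposed such a condition. Once the input is pinned, the remaining spins have an energy $E(y)=h\cdot y+y^\top Jy$ and an intended ground state $z$. Consider the inequalities

$$E(z)-E(y)<\theta\,(z-y)^\top J(z-y)\qquad\text{for all }y\ne z. \tag{1}$$

At $\theta=0$ they say only that $z$ is the unique ground state. At $\theta=1$ they are the constraints of [4, Theorem 5.8], which exclude every other local minimum and are still linear in $(h,J)$. As the authors note, the stricter constraints may cost auxiliary spins. This suggests looking for a compromise, such as $\theta=0.99$, that admits more Hamiltonians and remains tractable.

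We show that no such compromise exists in a broad class of constraints, unless NP = RP. A *design rule* assigns to each state $z$ an open convex cone of Hamiltonians with unique ground state $z$, compatibly with permutations, sign changes and disjoint unions. A *relaxation* is a design rule that admits everything the $\theta=1$ constraints admit, and at least one more Hamiltonian. We prove two main results.

1. **Every relaxation is intractable unless NP = RP** (Theorem 4.3). This holds even for polynomially bounded integer coefficients. In particular, (1) has a sharp threshold: ground states can be found in polynomial time at $\theta=1$, and finding them is NP-hard under randomized reductions for every fixed $\theta\in[0,1)$.

2. **Every relaxation can express every feasible circuit** (Theorem 4.4). The number of auxiliary spins is polynomial in the number of original spins and in the $L^1$ norm of a Hamiltonian encoding the circuit with energy gap 1. This result is unconditional. By contrast, the $\theta=1$ constraints with polynomially many spins express only functions with polynomial-size Boolean circuits (Corollary 5.2).

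The tractable side comes from known methods. The $\theta=1$ constraints are a strict form of the Minty condition, for which Anagnostides, Farina, Sandholm and Zhang [5] gave a polynomial-time algorithm. We use the link with correlated equilibria that they describe, together with the algorithms of [6, 7]. Their lower bounds concern recognizing the condition, or solving problems given by an oracle. Other tractable classes of quadratic landscapes appear in [8]. The closest analogues of our threshold concern Bilu–Linial stability [9, 10], especially the sharp threshold for $k$-center clustering [11]. Those results vary one stability parameter, whereas ours covers every relaxation at once. We know of no earlier hardness result for (1) with $\theta$ close to 1.

The reduction borrows local distributions from Sherali and Adams [12], and low-degree extensions and the random merging of claims from algebraic proof systems [13, 14]. Proof systems were applied to quadratic programming in [15, 16]. Like [17], we obtain a gap from the distance of a code without using the PCP theorem.

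### 1.1 Outline

Section 2 defines design rules and proves their basic properties. Section 3 introduces our main device, a linear system that forces incorrect guesses to be spread thinly. Section 4 proves the two main results, and Section 5 locates the threshold in (1). The two outside theorems we use are stated in Appendix A.

## 2 Design Rules

Let $\Sigma=\{-1,1\}$. We identify $-1$ with the bit 0 when convenient. A *Hamiltonian* on $\Sigma^m$ is a function $E(y)=h\cdot y+y^\top Jy$ with $J$ strictly upper triangular. We ignore additive constants, so every quadratic polynomial restricts to a Hamiltonian. Write $z^S$ for $z$ with the spins in $S$ flipped, and $z^i$ for $z^{\{i\}}$.

Fix a target state $z$. A spin of $y$ is *wrong* if it differs from $z$. Substituting $y_i=z_i(1-2u_i)$ gives

$$E(y)-E(z)=\sum_i L_iu_i+\sum_{i<j}Q_{ij}u_iu_j, \tag{2}$$

where $L_i=E(z^i)-E(z)$ and $Q_{ij}=4J_{ij}z_iz_j$. Let $L(S)$ and $Q(S)$ be the sums of these coefficients over the elements and the pairs of $S$. At $y=z^S$, inequality (1) reads

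$$L(S)+(1+\theta)Q(S)>0. \tag{3}$$

**Definition 2.1 (Slack).** The *slack* of $E$ at $y=z^S$ is

$$D_E(y):=\sum_{i\in S}\bigl(E(y)-E(y^i)\bigr)=L(S)+2Q(S).$$

Slack is linear in $E$. The constraints of [4] say that it is positive at every $y\neq z$.

**Definition 2.2 (Design rule).** A *design rule* $\mathcal R$ assigns to each $m\ge1$ and $z\in\Sigma^m$ an open convex cone $\mathcal R_z$ of Hamiltonians on $\Sigma^m$, such that:

- **(R1)** Every $E\in\mathcal R_z$ has $z$ as its unique ground state.
- **(R2)** If $E\in\mathcal R_z$ and $\sigma$ is a signed permutation of the spins, then $E\circ\sigma^{-1}\in\mathcal R_{\sigma z}$.
- **(R3)** If $E_1\in\mathcal R_{z_1}$ and $E_2\in\mathcal R_{z_2}$, then $E_1(y_1)+E_2(y_2)\in\mathcal R_{(z_1,z_2)}$.

The *ground state problem* for $\mathcal R$ is to find $z$, given a Hamiltonian with integer coefficients that is promised to lie in some $\mathcal R_z$.

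For $0\le\theta\le1$, let $\mathcal M^\theta_z$ be the cone on which (3) holds for every nonempty $S$. Singletons give $L_i>0$, so these cones shrink as $\theta$ grows. This proves (R1), and (R2) and (R3) are immediate. We write $\mathcal M=\mathcal M^1$ for the rule of [4].

**Definition 2.3 (Relaxation).** A *relaxation* is a design rule $\mathcal R$ with $\mathcal M_z\subseteq\mathcal R_z$ for all $z$, where at least one inclusion is strict.

For example, take two spins with

$$L_1=L_2=(1-\kappa)/2,\qquad Q_{12}=-1/2,\qquad 0<\kappa\le1/4. \tag{4}$$

This Hamiltonian lies in $\mathcal M^{1-4\kappa}$, and its slack is $-\kappa$ when both spins are wrong. So $\mathcal M^\theta$ is a relaxation for every $\theta<1$. Another relaxation is obtained by adding to $\mathcal M_z$ all nonnegative combinations of the unfrustrated bonds $-z_iz_jy_iy_j$.

**Definition 2.4 (Feasibility under a rule).** A *circuit* $(n,m,f)$ is a function $f:\Sigma^n\to\Sigma^m$. It is *$\mathcal R$-feasible with $r$ auxiliaries* if there are a Hamiltonian $H$ on $n+m+r$ spins and a map $g:\Sigma^n\to\Sigma^r$ such that $H(x,\cdot)\in\mathcal R_{(f(x),g(x))}$ for every input $x$.

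Feasibility in the sense of [4] is $\mathcal M^0$-feasibility.

### 2.1 Two Basic Facts

The first fact is that no convex enlargement of $\mathcal M_z$ excludes local minima.

**Proposition 2.5.** An open convex cone $\mathcal K\supsetneq\mathcal M_z$ contains a Hamiltonian with negative slack at some state. It also contains one with a strict local minimum other than $z$.

*Proof.* Some member of $\mathcal K$ has nonpositive slack at some $y=z^S\ne z$. Slack at $y$ is a nonzero linear functional and $\mathcal K$ is open, so some $G\in\mathcal K$ has $D_G(y)=-\gamma<0$.

Put $s=|S|$ and $d_i=G(y)-G(y^i)$. In the coordinates of (2), let

$$A=R\Bigl[\sum_{i\notin S}u_i+\Bigl(1-\frac1s\Bigr)\sum_{i\in S}u_i-\frac1s\sum_{\substack{i<j\\ i,j\in S}}u_iu_j\Bigr]-\sum_{i\in S}\Bigl(d_i+\frac{\gamma}{2s}\Bigr)u_i .$$

At $z^T$ the bracket has slack $|T\setminus S|+j(1-j/s)$, where $j=|T\cap S|$. This is positive unless $T$ is empty or equal to $S$. Also $D_A(y)=\gamma/2$. So for large $R$ we have $A\in\mathcal M_z$ and $A+G\in\mathcal K$.

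Starting at $y$, flipping a spin in $S$ raises $A+G$ by $\gamma/(2s)$. Flipping any other spin raises it by $R+O(1)$. ∎

Local minima alone do not make a problem hard, so Theorem 4.3 needs more work. The second fact lets one system drive another, by the familiar device of separating their energy scales (see, e.g., [18]).

**Lemma 2.6 (Chaining).** Let $\mathcal R$ be a design rule containing $\mathcal M$. Suppose $E_1\in\mathcal R_{z_1}$, and $E_2(y_1,y_2)$ is a Hamiltonian with $E_2(z_1,\cdot)\in\mathcal R_{z_2}$. Then $RE_1+E_2\in\mathcal R_{(z_1,z_2)}$ for all sufficiently large $R$.

*Proof.* Let $F_j$ count the wrong spins of $y_j$. By openness and (R3), for some $\gamma>0$ and every $R>0$,

$$R(E_1-\gamma F_1)+\bigl(E_2(z_1,y_2)-\gamma F_2\bigr)\in\mathcal R_{(z_1,z_2)}.$$

Subtracting this from $RE_1+E_2$ leaves $R\gamma F_1+\gamma F_2+E_2(y_1,y_2)-E_2(z_1,y_2)$. The slack of this remainder is $\gamma F_2$ when $y_1=z_1$, and at least $R\gamma-O(1)$ otherwise. For large $R$ the remainder therefore lies in $\mathcal M_{(z_1,z_2)}$. Convex cones are closed under addition. ∎

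## 3 Tables of Local Guesses

Our Hamiltonians will store fractional guesses about the solution of a hard problem, and will reward concentrated guesses. They lose slack when weight concentrates on an incorrect guess. In this section we build linear constraints that limit such concentration.

A *verifier* is a Boolean circuit of fan-in at most two, with $N$ wires, whose inputs are divided into *instance* wires and *witness* wires. Its *constraints* require that every gate is evaluated correctly and that the output is 1. Each constraint involves at most three wires, called its *scope*. A *solution* for an instance $x$ is an assignment to all wires that satisfies the constraints and agrees with $x$.

Fix $0<\kappa\le1/2$. Let $k\ge3$ be least with $k^k\ge N$, and choose a prime $q$ with

$$4000k^2/\kappa\le q\le 8000k^2/\kappa .$$

Add wires constrained to be zero until there are $k^k$ wires, and identify them with the grid $\{0,\dots,k-1\}^k$ in $V=\mathbb F_q^k$. A *line* always means an axis-parallel line in $V$. By interpolation in each coordinate in turn, an assignment $\omega$ has a unique extension $\hat\omega:V\to\mathbb F_q$ of degree less than $k$ on every line. We write $\mathbb E_v$ for the uniform average over $V$.

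**Definition 3.1 (Views and labels).** A *basic set* is a single point, a line, or a scope. A *view* is a union of at most two basic sets, and may be empty. A *label* on a view $U$ is a function $U\to\mathbb F_q$ that:

- takes values in $\{0,1\}$ on the wires in $U$;
- satisfies every constraint whose scope lies in $U$;
- has degree less than $k$ on every line contained in $U$.

Labels restrict to labels, and the empty view has exactly one label. There are at most $10q^{2k}$ views, each with at most $q^{2k}$ labels.

**Definition 3.2 (Tables).** A *table* $\xi$ has an entry $\xi_U(\alpha)\in[0,1]$ for each view $U$ and each label $\alpha$ on $U$. We regard $\xi_U$ as a measure, write $\xi_{U'}|_U$ for a marginal, and abbreviate $\xi_{\{v\}}$ to $\xi_v$. Let $v_i$ be the $i$th instance wire. The table is *$\rho$-consistent* with $x$ if

$$\|\xi_U-\xi_{U'}|_U\|_1\le\rho\ \text{ for all views }U\subseteq U',\qquad \xi_{v_i}(1-x_i)\le\rho\ \text{ for all }i.$$

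For the rest of this section, $x$ has at most one solution, and $\xi$ is $\rho$-consistent with $x$ for some $\rho\le\kappa/(32000k)$. If there is a solution $\omega$, the label $\hat\omega|_U$ is *true* and all other labels on $U$ are *false*. If there is no solution, all labels are false. Put

$$t(v)=\sum_{a\text{ false}}\xi_v(a),\qquad c(v)=\sum_{a\text{ false}}\xi_v(a)^2,\qquad \psi(U)=\sum_{\substack{\alpha\ne\beta\\ \text{both false}}}\xi_U(\alpha)\xi_U(\beta).$$

Let $\bar t,\bar c,\bar\psi$ be their averages over single points. We will show that $\bar c$ is much smaller than $\bar t$.

Comparison with the empty view shows that every $\xi_U$ has mass at most 2. Consequently,

$$\bigl\|\xi_U^{\otimes2}-(\xi_{U'}|_U)^{\otimes2}\bigr\|_1\le4\rho\qquad\text{for all views }U\subseteq U'. \tag{5}$$

**Lemma 3.3 (Rounding).** Put $\lambda=1/(1000k)$. Suppose each basic set $B$ has a probability distribution $\pi_B$ on its labels, with $\|\pi_B|_v-\pi_v\|_1\le\lambda$ for all $v\in B$. Let $\nu(B)$ be the probability that two independent samples from $\pi_B$ differ. If $\mathbb E_v\nu(v)\le1/20$, then some assignment $\omega$ satisfies all constraints and has $\pi_v(\hat\omega(v))>1/2$ for every $v\in V$.

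*Proof.* Distinct labels on a line $\ell$ agree at fewer than $k$ points. So for $v\in\ell$,

$$\nu(v)\le\nu(\ell)+2\lambda,\qquad \nu(\ell)\le\mathbb E_{v'\in\ell}\,\nu(v')+k/q+2\lambda .$$

Apply these inequalities in each of the $k$ directions in turn. For every point $v$ we obtain

$$\nu(v)\le 1/20+k^2/q+4k\lambda<0.06 .$$

It follows that $\nu(\ell)<0.07$ for every line. A union bound gives $\nu(B)\le3(0.06+2\lambda)<1/4$ for every scope.

The largest probability in a distribution is at least the probability that two independent samples agree. Hence every basic set $B$ has a label $\alpha_B$ of probability greater than $3/4$. Let $\phi(v)$ be this label at the point $v$. For $v\in B$ we have $\pi_v(\alpha_B(v))>3/4-\lambda$, so $\alpha_B(v)=\phi(v)$.

Thus $\phi$ is Boolean on the wires, satisfies all constraints, and has degree less than $k$ on every line. Its restriction $\omega$ to the grid has $\hat\omega=\phi$. ∎

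Call a label $a$ at a point $p$ *heavy* if $\xi_p(a)\ge\kappa/8$. Looking at a second point splits every heavy false label.

**Lemma 3.4 (Splitting).** Let $a$ be a heavy false label at $p$. Let $w(v)$ be the $\xi_{\{p,v\}}^{\otimes2}$-mass of the pairs $(\alpha,\beta)$ with $\alpha(p)=\beta(p)=a$ and $\alpha(v)\ne\beta(v)$. Then $\mathbb E_vw(v)\ge\xi_p(a)^2/40$.

*Proof.* For a basic set $B$, take the part of $\xi_{B\cup\{p\}}$ on labels with value $a$ at $p$, and let $\mu_B$ be its marginal on $B$. Its mass satisfies

$$|\mu_B|\ge\xi_p(a)-\rho\ge0.9\,\xi_p(a)\ge\kappa/16 .$$

Also $\|\mu_B|_v-\mu_v\|_1\le\rho$ for $v\in B$. So the distributions $\pi_B=\mu_B/|\mu_B|$ satisfy $\|\pi_B|_v-\pi_v\|_1\le32\rho/\kappa\le\lambda$. Moreover $\pi_p(a)=1$, and $\pi_{v_i}(1-x_i)\le32\rho/\kappa<1/2$ for every instance wire.

If $\mathbb E_v\nu(v)\le1/20$, Lemma 3.3 would give a solution $\omega$ for $x$ with $\hat\omega(p)=a$. This is impossible because $a$ is false. Therefore

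$$\mathbb E_vw(v)=\mathbb E_v\bigl[|\mu_v|^2\nu(v)\bigr]\ge0.81\,\xi_p(a)^2/20\ge\xi_p(a)^2/40. \qquad ∎$$

On the other hand, two points distinguish hardly more labels than one random point does.

**Lemma 3.5 (Merging).** For all $p,p'\in V$,

$$\psi(\{p,p'\})\le(1+6k^2/q)\,\bar\psi+16k\rho .$$

*Proof.* Let $U$ be the union of the lines through $p$ and $p'$ in direction $j$. By (5), $\psi(U)\ge\psi(\{p,p'\})-4\rho$.

Replace the $j$th coordinate of both points by the same uniformly random $\zeta\in\mathbb F_q$, and call the resulting set $U_\zeta$. Two distinct labels on $U$ differ on at least one of the lines, so they agree on $U_\zeta$ with probability at most $k/q$. Given two distinct false labels, apply this to the pair itself and, if there is a solution, to each of them paired with the true label. With probability at least $1-3k/q$, their restrictions to $U_\zeta$ are distinct and false. Using (5) again,

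$$\mathbb E_\zeta\,\psi(U_\zeta)\ge(1-3k/q)\,\psi(\{p,p'\})-8\rho .$$

Do this for $j=1,\dots,k$. At the end the two points coincide and are uniform in $V$. Hence $\bar\psi\ge(1-3k^2/q)\psi(\{p,p'\})-8k\rho$. Since $3k^2/q\le1/2$, the claim follows. ∎

**Theorem 3.6 (False labels are spread out).** $\ \bar c\le\dfrac\kappa4\,\bar t+800k\rho$.

*Proof.* Let $c'(p)$ be the contribution of heavy labels to $c(p)$. The other labels contribute at most $(\kappa/8)t(p)$.

Two labels on $\{p,v\}$ are distinct and false if they have distinct false values at $p$. They are also distinct and false if they share a heavy false value at $p$ and differ at $v$. These cases are disjoint, so (5) and Lemma 3.4 give

$$\mathbb E_v\,\psi(\{p,v\})\ge\psi(\{p\})-4\rho+c'(p)/40 .$$

Average over $p$ and compare with Lemma 3.5. This yields

$$\mathbb E_p\,c'(p)\le240(k^2/q)\,\bar\psi+800k\rho .$$

Finally, $\psi(\{p\})\le t(p)^2\le2t(p)$ and $480k^2/q\le\kappa/8$. ∎

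## 4 Hardness and Universality of Relaxations

Fix a relaxation $\mathcal R$. Beyond $\mathcal M$, we know only that it contains one Hamiltonian with negative slack. Averaging copies of that Hamiltonian over large blocks of spins gives a criterion for membership in $\mathcal R$.

**Lemma 4.1 (Averaging).** There are positive integers $s,K$ and a number $\kappa\in\{1/2,1/3,\dots\}$, depending only on $\mathcal R$, with the following property. Let $E$ be a Hamiltonian with target $z$. Let $B_1,\dots,B_r$ be blocks of $M\ge s$ spins each, with $r\geq1$, and let $u_j$ be the fraction of wrong spins in $B_j$. Suppose that

$$D_E(y)>\frac1r\sum_{j=1}^r\Bigl((1-\kappa)u_j-u_j^2+\frac{u_j}M\Bigr)\qquad\text{for all }y\ne z. \tag{6}$$

Then $E'(y,w)=E(y)-K(w_1+\dots+w_s)$ lies in $\mathcal R_{(z,\mathbf 1)}$, where $w$ consists of $s$ new spins.

*Proof.* By Proposition 2.5 and (R2), some $G\in\mathcal R_{\mathbf 1}$, on $s$ spins say, has $L(S)+2Q(S)<0$ for some $S$. By (R1), $L(S)>0$. Scale $G$ so that $2Q(S)=-1$, and choose $\kappa$ with $L(S)\le1-\kappa$. Choose $K$ with $2K>1+\max|D_G|$.

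For each $j$ and each injection $\iota:S\to B_j$, form a copy $G_{j,\iota}$ of $G$. Its $i$th argument is $z_{\iota(i)}y_{\iota(i)}$ if $i\in S$, and $w_i$ otherwise. Let $\Gamma$ be the average of these copies.

A random injection sends a given element of $S$ to a wrong spin with probability $u_j$. It sends a given pair to wrong spins with probability

$$\frac{Mu_j(Mu_j-1)}{M(M-1)}\ge u_j^2-\frac{u_j}M .$$

So when $w=\mathbf 1$, the slack of $\Gamma$ is at most the right side of (6). When $w\ne\mathbf1$, the slack of $E'-\Gamma$ is at least $-1+2K-\max|D_G|>0$, because (6) implies $D_E\ge-1$. Hence $E'-\Gamma\in\mathcal M_{(z,\mathbf1)}$.

Let $F_{j,\iota}$ count the wrong spins among those that $G_{j,\iota}$ does not use, and let $F$ be the average of these counts. By openness, $E'-\Gamma-\varepsilon F\in\mathcal M_{(z,\mathbf1)}$ for small $\varepsilon>0$. By (R2) and (R3), each $G_{j,\iota}+\varepsilon F_{j,\iota}$ lies in $\mathcal R_{(z,\mathbf1)}$. Thus $E'$ is a positive combination of members of that cone. ∎

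For $\mathcal R=\mathcal M^{1-4\kappa}$ with $\kappa\in\{1/4,1/5,\dots\}$, example (4) lets us use this same $\kappa$, with $s=2$ and $K=1$.

### 4.1 From Verifiers to Hamiltonians

Given a verifier, apply Section 3 with the $\kappa$ of Lemma 4.1, and put $P=\max(s,K,q^{5k})$. This bounds the numbers of points, views and table entries. Minimality of $k$ gives $k^k=O(kN)$. So for fixed $\mathcal R$, the parameter $P$ is polynomial in $N$.

**Proposition 4.2.** In time polynomial in $P$, one can construct a Hamiltonian $H$ on the instance bits and $P^{O(1)}$ further spins, with integer coefficients of magnitude $P^{O(1)}$ and a designated spin for each witness wire, such that the following holds.

If $x$ has at most one solution, then $H(x,\cdot)\in\mathcal R_z$ for some $z$. In this state $z$, the designated spins spell out the witness if there is one, and are all 0 otherwise.

*Proof.* Set

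$$\rho=\tau=P^{-4},\qquad\Lambda=P^{11},\qquad M=P^{17}.$$

For each pair $e=(U,\alpha)$, take a block of $M$ spins. Let the entry $\xi[e]=\xi_U(\alpha)$ be the fraction of them that equal 1. Define

$$\Pi(\xi)=\sum_{U\subsetneq U'}\|\xi_U-\xi_{U'}|_U\|_2^2+\sum_i\bigl(x_i\,\xi_{v_i}(0)+(1-x_i)\,\xi_{v_i}(1)\bigr),$$

$$\Phi(\xi)=\mathbb E_v\sum_a\Bigl(\frac\kappa2\,\xi_v(a)-\frac12\,\xi_v(a)^2\Bigr)+\tau\sum_e\xi[e]\,(1-\xi[e])+\Lambda\,\Pi(\xi).$$

Let $E(y)=\Phi(\xi(y))$. It is jointly quadratic in $x$ and $y$. Obtain $H$ by adding the $s$ spins of Lemma 4.1 and clearing denominators. For a witness wire $v$, designate one spin in the block $(\{v\},1)$.

Now let $x$ have at most one solution. Let $\xi^*$ be 1 on true labels and 0 on false labels. It corresponds to a unique spin state, which we take as the target. Every summand of $\Pi$ vanishes at $\xi^*$.

Fix any other state $y$, with table $\xi$, and put

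$$\delta=\xi-\xi^*,\qquad\Delta=\mathbb E_v\|\xi_v-\xi^*_v\|_1 .$$

Let $u_v$ be the fraction of wrong spins in the block of the true label at $v$. If there is no solution, put $u_v=0$. Define $\bar t$ and $\bar c$ as in Section 3, so that $\Delta=\mathbb E_vu_v+\bar t$. It suffices to prove that

$$X:=D_E(y)-\mathbb E_v\Bigl((1-\kappa)u_v-u_v^2+\frac{u_v}M\Bigr)>0 .$$

Indeed, if there is a solution, this is hypothesis (6). If there is none, it places $E$, and hence $H(x,\cdot)$, in $\mathcal M$.

Block $e$ has $M|\delta[e]|$ wrong spins, all wrong in the same direction. Taylor's formula is exact for a quadratic, so

$$D_E(y)=\nabla\Phi(\xi)\cdot\delta-\frac1{2M}\sum_e\frac{\partial^2\Phi}{\partial\xi[e]^2}\,|\delta[e]| .$$

Each entry occurs in at most $P$ of the squares in $\Pi$, so each second derivative here is at most $2\Lambda P$. Together, the terms of $X$ containing $1/M$ cost at most $(\Lambda P+1)\|\delta\|_1/M\le(\tau/4)\|\delta\|_1$.

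Next we compute $\nabla\Phi\cdot\delta$. In the first term of $\Phi$, the true label at $v$ contributes $(1-\kappa/2)u_v-u_v^2$, and the false labels contribute $(\kappa/2)t(v)-c(v)$. In the second term, entry $e$ contributes $\tau|\delta[e]|(1-2|\delta[e]|)$. The squares in $\Pi$ contribute twice their value, and its linear terms contribute their value. Therefore

$$X\ge\frac\kappa2\Delta-\bar c+\Lambda\Pi(\xi)+\tau\sum_e|\delta[e]|\Bigl(\frac34-2|\delta[e]|\Bigr). \tag{7}$$

The last term is always at least $-2P^{-3}$. There are three cases.

*Case 1: $\|\delta\|_\infty\le\kappa/2$.* Then $\bar c\le(\kappa/2)\bar t\le(\kappa/2)\Delta$. Since $\kappa/2\le1/4$, inequality (7) gives $X\ge(\tau/4)\|\delta\|_1>0$.

*Case 2: $\xi$ is not $\rho$-consistent with $x$.* By Cauchy–Schwarz, $\Pi(\xi)\ge\rho^2/P=P^{-9}$. Since $\bar c\le P$, we get $X\ge P^2-P-2P^{-3}>0$.

*Case 3: $\xi$ is $\rho$-consistent with $x$, and $\|\delta\|_\infty>\kappa/2$.* We first bound $\Delta$ from below. By comparison with the empty view, the mass of any $\xi_U$ is within $2\rho$ of the mass at any point. It is therefore within $P\Delta+2\rho$ of the mass of $\xi^*_U$. If there is no solution, this bounds every entry of $\delta$.

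If there is a solution, a false label on $U$ is false at some point of $U$. So the false labels on $U$ have total mass at most $P\Delta+P\rho$. Combining this with the bound on total mass controls the true label as well. In either situation,

$$\kappa/2<\|\delta\|_\infty\le2P\Delta+3P\rho ,$$

and hence $\Delta\ge\kappa/(8P)$.

Since $\rho\le\kappa/(32000k)$, Theorem 3.6 applies. Together with (7), it gives

$$X\ge\frac\kappa4\Delta-800k\rho-2P^{-3}\ge\frac{\kappa^2}{32P}-3P^{-3}>0 .$$

Here we used $P\ge q^2\ge\max(800k,\,32/\kappa^2)$. ∎

### 4.2 The Main Theorems

**Theorem 4.3 (Hardness).** Let $\mathcal R$ be a relaxation. Unless NP = RP, no randomized polynomial-time algorithm solves the ground state problem for $\mathcal R$, even when the coefficients are integers bounded by a polynomial in the number of spins.

*Proof.* Regard a Boolean formula as a verifier with no instance wires, and apply Proposition 4.2. If the formula has exactly one satisfying assignment, the resulting Hamiltonian satisfies the promise, and its ground state displays that assignment. Now apply Theorem A.1. ∎

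For a feasible circuit $(n,m,f)$, let $W(f)$ be the least $L^1$ norm of the coefficients of a Hamiltonian with $H(x,y)\ge H(x,f(x))+1$ for all $x$ and all $y\ne f(x)$. This is the optimal value of the original design program in [4, Lemma 2.4].

**Theorem 4.4 (Universality).** Let $\mathcal R$ be a relaxation. Every feasible circuit $(n,m,f)$ is $\mathcal R$-feasible with at most

$$C_{\mathcal R}\,\bigl(n+m+W(f)\bigr)^{C}$$

auxiliaries, where $C$ is an absolute constant and $C_{\mathcal R}$ depends only on $\mathcal R$.

*Proof.* Take an optimal Hamiltonian, which has $d\le(n+m)^2$ coefficients. Multiply it by $2d$ and round each coefficient to a nearest integer. Rounding changes each energy by at most $d/2$, so the result $H'$ still encodes $f$. Its values are integers in $[-T,T]$, where $T=\lceil2dW(f)+d\rceil$.

For $j=-T,\dots,T$, define a verifier with instance $(x,b_{-T},\dots,b_{j-1})$ and witness $(b_j,y^{(j)})$. It accepts exactly when

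$$b_j=1,\qquad b_{-T}=\dots=b_{j-1}=0,\qquad H'(x,y^{(j)})=j .$$

Apply Proposition 4.2 to each verifier. Feed each stage the input $x$ and the designated spins $b_i$ of the earlier stages.

Fix $x$, put $j^*=H'(x,f(x))$, and follow the stages in increasing order. Those before $j^*$ have no solution and output zeros. Stage $j^*$ has exactly one solution and outputs $(1,f(x))$. Later stages have no solution, because $b_{j^*}=1$. Thus every stage receives an instance with at most one solution.

Add a last stage whose unique witness is the coordinatewise OR of all the $y^{(j)}$. Its designated spins spell out $f(x)$. Declare these the outputs, and all other non-input spins auxiliary.

Combine the stages in order using Lemma 2.6. At each step, choose $R$ large enough for all the finitely many inputs $x$. There are $2T+2$ stages, and each verifier has size polynomial in $n+m+T$. For fixed $\mathcal R$, a verifier with $N$ wires has $P=N^{10+o(1)}$, so the final exponent does not depend on $\mathcal R$. ∎

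**Remark 4.5.** If a circuit already uses an auxiliary map $g$, apply the theorem to $f\times g$. The exponent $C$ is large, and chaining does not preserve the polynomial bound on the coefficients. The construction is not intended for hardware.

## 5 The Threshold at $\theta=1$

To see that Theorem 4.3 is sharp, we need an algorithm for $\mathcal M$. The following adaptation of the equilibrium methods of [5, 6, 7] also works slightly below $\theta=1$.

**Proposition 5.1.** The ground state problem for $\mathcal M$ can be solved in deterministic polynomial time. Given a rational $0<\theta<1$ and an integer Hamiltonian in $\mathcal M^\theta$ on $m$ spins, a randomized polynomial-time algorithm finds its ground state with probability at least $\frac12\bigl(\frac{1+\theta}2\bigr)^m$.

*Proof.* Let $0<\theta\le1$, and regard $E\in\mathcal M^\theta_z$ as a multilinear polynomial. For $y\in\{-\theta,\theta\}^m$, write $y_i=z_i(1-2u_i)$, so that $0\le u_i\le(1+\theta)/2$. Let $S$ contain each $i$ independently with probability $2u_i/(1+\theta)$. By (2),

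$$\nabla E(y)\cdot(y-z)=\sum_iL_iu_i+2\sum_{i<j}Q_{ij}u_iu_j=\frac{1+\theta}2\,\mathbb E\bigl[L(S)+(1+\theta)Q(S)\bigr]. \tag{8}$$

By (3), this is positive unless $y=z$.

Consider the game in which player $i$ chooses $y_i\in\{-\theta,\theta\}$ and every player pays $E(y)$. Expected costs under product distributions are easy to compute, so Theorem A.2 gives a correlated equilibrium $\pi$. No player gains by switching to a fixed action. Hence

$$\mathbb E_\pi\bigl[\partial_iE(y)\,(b-y_i)\bigr]\ge0\qquad\text{for all }i\text{ and }b=\pm\theta .$$

Put $g=-\mathbb E_\pi\nabla E(y)$. Choose each $b$ to maximize $bg_i$ and sum over $i$. With (8), this gives

$$\theta\|g\|_1\le-\mathbb E_\pi[\nabla E(y)\cdot y]\le g\cdot z .$$

The second inequality is strict unless $\pi$ is concentrated on $z$. If $\theta=1$, strictness is impossible, so we can read $z$ from $\pi$.

If $\theta<1$, then $g\cdot z>\theta\|g\|_1$. Choose $i$ with probability $|g_i|/\|g\|_1$, and pin spin $i$ to the sign of $g_i$. This is correct with probability at least $(1+\theta)/2$. Pinning a spin correctly preserves (3), so we may repeat until all spins are pinned. The factor $1/2$ allows for sampling with fair coins, aborting each round with probability at most $1/(2m)$. ∎

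**Corollary 5.2 (Cost in spins).** If $(n,m,f)$ is $\mathcal M$-feasible with $r$ auxiliaries, then $f$ has a Boolean circuit of size polynomial in $n+m+r$.

Consequently, if $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, some family of one-output circuits is feasible with polynomially many auxiliaries under every relaxation, but not under $\mathcal M$.

*Proof.* Fix the auxiliary map. The constraints are then strict homogeneous linear inequalities in $d\le(n+m+r)^2$ unknowns, with integer coefficients of magnitude at most 4. After scaling, we may replace each "$>0$" by "$\ge1$". By Cramer's rule there is an integer solution whose entries have $O(d\log d)$ bits. Hard-wire this solution and run the deterministic algorithm of Proposition 5.1.

For the second claim, take a language in UP but not in P/poly. Add to its unambiguous verifier a witness bit that must equal 1. In Proposition 4.2, the designated spin for that bit decides the language. ∎

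**Corollary 5.3 (Width of the threshold).** Let $\theta=1-\varepsilon(m)\in[0,1]$ depend on the number of spins, and consider the problem of finding $z$ under promise (1).

1. If $\varepsilon(m)=O((\log m)/m)$, the problem is solvable in randomized polynomial time.
2. If $\varepsilon(m)\ge(\log m)^{-C}$ for some constant $C$ and all large $m$, it is not, unless NP = RP.
3. If $\varepsilon(m)\ge2^{-(\log m)^{1-\gamma}}$ for some constant $0<\gamma<1$ and all large $m$, it is not, unless NP has randomized quasi-polynomial-time algorithms.

*Proof.* For part 1, repeat the algorithm of Proposition 5.1 polynomially many times and keep the state of least energy.

For the other parts, argue as in Theorem 4.3, using example (4). This produces Hamiltonians in $\mathcal M^{1-4\kappa}$ with $\log m=O(\log P)=O(k\log(k/\kappa))$. It suffices to arrange that $4\kappa\le\varepsilon(m)$.

For part 2, we may assume $C$ is a positive integer. Take $4\kappa=k^{-2C}$. Then $P=N^{O(1)}$, and $(\log m)^C\le k^{2C}$ for large $N$.

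For part 3, take $4\kappa=2^{-k^C}$ with an integer $C\ge1/\gamma$. Then $\log P=O(k^{C+1})$ is polylogarithmic in $N$, and $(\log m)^{1-\gamma}\le k^C$ for large $N$. ∎

**Remark 5.4.** We do not determine the complexity between parts 1 and 3. Part 1 shows that (R3) is needed in Theorem 4.3: the cones $\mathcal M^{1-1/m}$ satisfy the other conditions and enlarge $\mathcal M$, yet remain tractable. Our results do not say that $\mathcal M$ is the only maximal tractable rule. They also leave open the complexity of the class of all Hamiltonians without spurious local minima, described by spanning trees in [4], since that class is not convex.

## A Complexity Background

RP is the class of languages decidable in randomized polynomial time with one-sided error. P/poly is the class decidable by polynomial-size Boolean circuits. UP consists of the languages with a polynomial-time verifier that has at most one witness for each instance. The usual decision version of factoring lies in UP [19], so the hypothesis of Corollary 5.2 holds if factoring has no polynomial-size circuits.

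**Theorem A.1 (Valiant and Vazirani [20]).** Suppose a randomized polynomial-time algorithm, given any Boolean formula with exactly one satisfying assignment, finds that assignment with probability at least $1/2$. Then NP = RP.

A *correlated equilibrium* is a distribution on action profiles under which no player can lower its expected cost by replacing its action with a function of that action.

**Theorem A.2 (Jiang and Leyton-Brown [7, Theorem 4.5], building on [6]).** Consider games with rational costs in which the numbers of players and actions are polynomial in the length of the description. Suppose expected costs under product distributions are computable in polynomial time. Then an exact rational correlated equilibrium with polynomial-size support can be computed in deterministic polynomial time.
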